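# The Price of Nonnegative Weights under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $n$ points from a source distribution can be reweighted to represent a target distribution when the weights must be nonnegative, as in kernel mean matching and black-box importance sampling. For test functions of smoothness $s$ on the $d$-dimensional torus, signed weights attain the rate $n^{-s/d}$, and recent work shows that nonnegative weights can keep up when the nodes are matched to the target. We show that this fails under covariate shift. For bounded density ratios and Hölder test functions, the optimal rate is $n^{-\min(s,d+2)/d}$ up to logarithmic factors. We also find the exact exponent for Sobolev kernels, which has further intermediate regimes, and for density ratios with a finite moment. Kernel mean matching on independent samples attains the optimal exponent, whereas a regular grid can be polynomially worse. The upper bounds follow from a new sampling inequality for the positive part of a smooth function.

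## 1 Introduction

A basic way to correct distribution shift is to weight a source sample so that its averages agree with expectations under the target. Kernel mean matching (KMM) (Huang et al., 2006), balancing weights (Zubizarreta, 2015) and black-box importance sampling (Liu and Lee, 2017) all do this with nonnegative weights. Once normalized, such weights define a probability distribution. It can be resampled, its covariance operators are positive semi-definite, and weighted sums of convex losses stay convex. We ask how much accuracy the sign constraint costs.

Signed weights are well understood. For a Sobolev kernel of order $s$, they attain the rate $n^{-s/d}$, up to logarithms, simultaneously for all targets whose density ratio is bounded in $L^2$ (Bach, 2017).

For nonnegative weights, the sharpest results concern nodes whose law is matched to the target. Hayakawa et al. (2022) gave spectral bounds in that case and explicitly set aside the weighted integrals treated by Bach. Hayakawa (2026) obtained rates approaching $n^{-1}$ from random convex hulls, and Neumayer et al. (2026) obtained positive rules of optimal order on random nodes. Under shift, the classical guarantee for KMM is $O(n^{-1/2})$ (Huang et al., 2006; Yu and Szepesvári, 2012). Liu and Lee (2017) improved on this for kernels with bounded eigenfunctions, and Li et al. (2024) proved a rate of $o(n^{-1/2})$ for bounded density ratios. To our knowledge, the optimal rate under shift has remained open, as has the question of whether it equals the signed rate.

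We give the exact exponent. Nonnegativity costs at most a logarithmic factor up to a smoothness threshold, and a polynomial factor beyond it. If the density ratio is bounded in $L^p$, no finite smoothness gives a rate better than $n^{-(1-1/p)-2/d}$. The case $p=1$ is the classical second-order saturation of positive operators (Korovkin, 1960). The harder part is to show that our lower bounds are attained in every dimension. For this, we bound how much a smooth function can exceed zero if it is nonpositive on a random sample.

Section 2 sets up the problem and Section 3 states the rates. Section 4 discusses the choice of nodes, and Section 5 relates the proof technique to earlier work. Complete proofs are in the appendices.

## 2 Background and preliminaries

**Function classes:** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, which excludes boundary effects. An index $u\in\{2,\infty\}$ selects the norm $\|\cdot\|$.

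- For $u=\infty$, it is the Hölder norm of $C^s$. Writing $s=j+\theta$ with $j$ an integer and $0<\theta\le1$, it controls the derivatives up to order $j$ and the $\theta$-Hölder constants of those of order $j$.
- For $u=2$, it is the norm of the Sobolev space $H^s$ with $s>d/2$. This is the reproducing kernel Hilbert space of the periodic Matérn kernel of order $s-d/2$.

**Reweighting error:** Let $X_1,\dots,X_n$ be nodes with empirical distribution $P_n$. Unless stated otherwise, they are drawn independently from the source $P$. For a known target $Q$, define
$$
\mathrm{err}(w,Q)=\sup_{\|f\|\le1}\Big|Qf-\sum_{i=1}^n w_if(X_i)\Big|,\qquad Qf=\int f\,dQ .
$$
For $u=2$, this is the maximum mean discrepancy. We write $r=dQ/dP$ and $f_+=\max(f,0)$. Throughout, $1/p+1/q=1$ and $1/\infty=0$.

**Signed weights:** By duality, the best signed error is the largest value of $Qf$ among functions in the unit ball that vanish on the nodes. If the nodes have fill distance $h$, such functions have $L^u$ norm $O(h^s)$ (Narcowich et al., 2005). For $q\le u$ and $r$ bounded in $L^p(P)$, this gives the benchmark rate $(\log n/n)^{s/d}$.

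## 3 Nonnegative Reweighting

### 3.1 Mean Matching on the Simplex

For $R\in[1,\infty]$, consider
$$
\hat w\in\operatorname*{argmin}_{w\in W_R}\mathrm{err}(w,Q),\qquad
W_R=\Big\{w\ge0:\ \sum_iw_i=1,\ \Big(\frac1n\sum_i(nw_i)^p\Big)^{1/p}\le R\Big\}. \tag{1}
$$
For $p=\infty$, the last constraint reads $w_i\le R/n$. With $u=2$, this is the quadratic program of KMM, with exact normalization and the exact target embedding. Taking $R=\infty$ gives plain simplex reweighting.

### 3.2 Convergence Analysis

Our results use two assumptions.

**Assumption 3.1.** The source $P$ has a Lebesgue density bounded above and away from zero. The target belongs to $\mathcal Q=\{Q:\|dQ/dP\|_{L^p(P)}\le B\}$, where $B>1$.

**Assumption 3.2.** One of the following holds:

- (a) $u=\infty$, $s>0$ and $1\le p\le\infty$;
- (b) $u=2$, $s>d/2$ and $p=\infty$;
- (c) $u=2$, $s>2+d/2$ and $2\le p\le\infty$.

The density ratio need not be smooth, and it may vanish. For bounded ratios, Assumption 3.2 covers every Hölder class and every Sobolev kernel. In all cases $q\le u$.

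For $k=0,\dots,d$, define
$$
\sigma_k=s-\frac ku,\qquad D_k=k\sigma_k+2(d-k),\qquad \gamma_k=\frac{(2+k/q)\,\sigma_k}{D_k},\qquad \gamma=\min_{0\le k\le d}\gamma_k. \tag{2}
$$
Here $\gamma_0=s/d$ is the signed exponent and $\gamma_d=1/q+2/d$. Constants below depend only on $d,s,p$ and the density bounds of $P$. Those in the lower bounds may also depend on $B$.

The main tool is the following one-sided sampling inequality.

**Theorem 3.3.** Under Assumptions 3.1 and 3.2, let $n\ge2$ and $0<\delta<1/2$. With probability at least $1-\delta$, every $f$ of finite norm satisfies
$$
\|f_+\|_{L^q(P)}\le C\|f_+\|_{L^q(P_n)}+Cn^{-\gamma}\log^C(n/\delta)\,\|f\| .
$$

Duality turns it into a guarantee for (1).

**Theorem 3.4.** On the event of Theorem 3.3, for every $R\ge CB$ and every $Q\in\mathcal Q$,
$$
\mathrm{err}(\hat w,Q)\le CB\,n^{-\gamma}\log^C(n/\delta).
$$

Both theorems are proved in Appendix B.3. No other nonnegative weights or choice of nodes can improve the exponent.

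**Theorem 3.5.** Under Assumptions 3.1 and 3.2, for every $n$ and every joint law of $X_1,\dots,X_n$, there is a deterministic $Q\in\mathcal Q$ such that
$$
\mathbb E\inf_{w\ge0}\mathrm{err}(w,Q)\ge c\,n^{-\gamma}.
$$

The weights here need not sum to one. In the construction of Appendix B.4, the exponent $\gamma_k$ comes from a target that puts a small, isolated mass near a subtorus of codimension $k$. Formula (2) simplifies as follows; see Appendix A.

**Corollary 3.6.**

1. For Hölder classes, $\gamma=\min(s,\,2+d/q)/d$.
2. For Sobolev kernels and bounded ratios, $\gamma=s/d$ if and only if $s\le s_d$, where $s_d\in(d+1,d+2]$ is the larger root of $(s-d)(s-3/2)=s$.
3. In all cases, $\gamma=1/q+2/d$ if and only if $s\ge2+d/q+(d-1)/u$.

For a sufficiently smooth Sobolev kernel and a bounded ratio, the rate is therefore $n^{-1-2/d}$. This is much faster than the guarantee of Li et al. (2024), but slower than $n^{-s/d}$. In the $L^2$ setting of Bach (2017), the rate is never better than $n^{-1/2-2/d}$, so every Matérn kernel of order above two incurs a polynomial loss.

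The intermediate terms in (2) are needed. For $H^4(\mathbb T^2)$ with a bounded ratio, $\gamma_0=\gamma_2=2$, but $\gamma=\gamma_1=21/11$.

## 4 Choosing and Reusing the Nodes

The event in Theorem 3.4 does not depend on $Q$. One sample can thus be reweighted for any number of targets in $\mathcal Q$, including targets computed from that sample, as happens in sequential inference. By Theorem 3.5, independent sampling is optimal up to logarithms among all designs fixed before the target.

For signed weights, a regular grid is also optimal. For nonnegative weights, it need not be.

**Proposition 4.1.** Under Assumptions 3.1 and 3.2, if the nodes form the regular grid of mesh $n^{-1/d}$, then some $Q\in\mathcal Q$ satisfies
$$
\inf_{w\ge0}\mathrm{err}(w,Q)\ge c\,n^{-(2+1/q)/d}.
$$

The proof is in Appendix B.4. With bounded ratios, a grid cannot beat $n^{-3/d}$, while random nodes reach $n^{-1-2/d}$ for sufficiently smooth classes. The two designs have the same fill distance up to a logarithm, so an argument based on fill distance alone cannot prove Theorem 3.4.

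## 5 Related Work on Sampling Inequalities

Sampling inequalities bound a function by its values on the nodes and a smoothness remainder (Narcowich et al., 2005; Krieg and Sonnleitner, 2024). Applying them to $f_+$ loses the higher smoothness of $f$. Deriving positive quadrature from such inequalities by duality goes back at least to Mhaskar et al. (2001). For Lipschitz test functions, optimal reweighting reduces to nearest neighbors (Reygner and Touboul, 2020).

Our proof follows Yomdin (1983) in studying a smooth function through the semialgebraic geometry of its local polynomial approximations. Lemma B.3 is a version of the Vitushkin–Ivanov entropy bound, and Lemma B.4 is an elementary substitute for Yomdin–Gromov parametrization; see Yomdin and Comte (2004). Adaptive dyadic approximation is due to Birman and Solomjak (1967), and Buhovsky et al. (2022) used it to count nodal domains of a given height. We need a count that also accounts for small volume, whatever the shape of the set. That is the role of Lemma B.7 and Proposition B.8.

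## 6 Conclusion

We determined the optimal exponent for nonnegative reweighting under covariate shift and showed that mean matching on independent samples attains it. The gap from signed weights appears only at rates faster than $n^{-1/q}$. For $p\ge2$, it therefore matters when the target embedding is known and function values have little noise, as in quadrature and sample compression.

We have not determined the power of the logarithm, or the Sobolev exponents for finite $p$ outside Assumption 3.2(c). Domains with boundary also remain to be studied.

## Appendix A. Implications of Formula (2)

*Proof of Corollary 3.6.* For $u=\infty$, we have $\gamma_k=s(2+k/q)/(2d+k(s-2))$. This is a ratio of affine functions of $k$ with positive denominator, so its minimum is at $k=0$ or $k=d$. This proves part 1.

For $u=2$, $q=1$ and $k\ge1$, rearranging (2) gives
$$
\gamma_k\ge s/d\iff(s-d)(s-1-k/2)\le s .
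$$
If $d/2<s\le d$, the product is at most $d-s<s$, so the condition holds. If $s>d$, the condition is most restrictive at $k=1$, where it reads $s\le s_d$. Evaluating at $d+1$ and $d+2$ locates $s_d$. This proves part 2. Since $s_1=3$ and $s_d>d+1$, we also have $s_d>2+d/2$ for every $d$.

For $k<d$, the inequality $\gamma_k\ge\gamma_d$ rearranges to $\sigma_k\ge2+d/q$. Taking $k=d-1$ proves part 3. ∎

## Appendix B. Proof of Theorems

We regard functions on $\mathbb T^d$ as periodic functions on $\mathbb R^d$. Distances $|\cdot|$ are in the maximum norm. Cubes are closed and axis-parallel, $\ell(I)$ is the side of $I$, and $cI$ is its concentric dilate. The symbol $\lesssim$ hides a constant. We say that a set **spans** $(k,\varepsilon)$ if one of its $k$-dimensional coordinate projections contains a cube of side $\varepsilon$.

A set or map is **tame** if it is defined by a first-order formula over the reals whose length and polynomial degrees are bounded in terms of $d$ and $s$. The real coefficients are arbitrary. Two standard results are used.

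**Proposition B.1** (Anthony and Shawe-Taylor, 1993). For a class of sets of VC dimension $v$, with probability at least $1-\delta$, every set $S$ in the class satisfies
$$
P(S)\le2P_n(S)+C\,\frac{v\log n+\log(1/\delta)}n .
$$

**Proposition B.2** (see van den Dries, 1998). A tame set has $O(1)$ connected components. A coordinate projection of a tame set onto its image has a tame right inverse. A tame map is $C^2$ on a tame open subset of its domain whose complement in the domain is null. The sets defined by one formula, as its coefficients vary, have finite VC dimension.

We also use a bound on sums of bumps. If $\chi_j$ are translates of a fixed smooth bump rescaled to width $L\le1$, with supports of bounded overlap, then
$$
\Big\|\sum_jc_j\chi_j\Big\|\lesssim L^{-s+d/u}\|c\|_{\ell^u}. \tag{3}
$$
This follows by differentiation for integer orders and by interpolation for the others.

### B.1 Three Geometric Lemmas

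**Lemma B.3.** Let $E\subset[0,1]^d$ be tame, $b\ge2$ and $1\le k\le d$. If all $k$-dimensional coordinate projections of $E$ have volume at most $b^{-d}$, then $E$ is covered by $O(b^{k-1})$ cubes of side $1/b$.

*Proof.* Translate the grid of mesh $1/b$ uniformly at random. For each grid cube meeting $E$, choose a face of least dimension meeting $E$, allowing the cube itself. The relative boundary of this face misses $E$. Its relative interior therefore contains a whole component of the intersection of $E$ with its affine hull.

Each such intersection has $O(1)$ components, and each face belongs to at most $2^d$ cubes. So the number of cubes meeting $E$ is at most a constant times the number of grid flats meeting $E$, counting $\mathbb R^d$ as a flat.

Among flats that fix the coordinates in a set $\Gamma$, the expected number meeting $E$ is $b^{|\Gamma|}$ times the volume of the projection of $E$ on those coordinates. This is at most $b^{k-1}$ if $|\Gamma|<k$, and at most $1$ otherwise. ∎

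**Lemma B.4.** Let $S\subset[0,1]^k$ be tame with volume at least $v>0$, where $k\le d$, and let $F:S\to[-2,2]^{d+1}$ be tame. For $\eta=cv$ with $c$ a small constant, $S$ contains a cube of side $2\eta$ on which $F$ is $C^2$, with all first and second partial derivatives bounded by $\eta^{-2}$.

*Proof.* Let $g$ be tame and $C^1$ on an open set $O\subset[0,1]^k$. On each line in direction $e_i$, the sets $\{\partial_ig>0\}$ and $\{\partial_ig<0\}$ consist of $O(1)$ intervals. Hence $\int_O|\partial_ig|\lesssim\sup_O|g|$.

Start with the open set on which $F$ is $C^2$. By this bound and Markov's inequality, restricting to points where all first partials are smaller than $\eta^{-1}$ in absolute value removes volume $O(\eta)$. Apply the same bound to the first partials on the remaining open set. Restricting to points where all second partials are smaller than $\eta^{-2}$ in absolute value again removes volume $O(\eta)$. Call the result $O_0$.

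For $i=1,\dots,k$, put $O_i=\{x:x+[-\eta,\eta]e_i\subset O_{i-1}\}$. These sets are tame, so each line meets them in $O(1)$ intervals, and each step removes volume $O(\eta)$. For small $c$, the set $O_k$ is nonempty. Any of its points is the center of a suitable cube. ∎

**Lemma B.5.** Let $Z_0,\dots,Z_d\subset\mathbb R^d$ be compact, with $Z_0$ nonempty. Let $\omega_1\ge\dots\ge\omega_d>0$ and $0<\theta\le1$. Suppose that for every $i\ge1$ and $x\in Z_{i-1}$, the set $\{y\in Z_i:|y-x|\le\omega_i\}$ spans $(i,\theta\omega_i)$. Then
$$
\mathrm{vol}(Z_d)\gtrsim\theta^{d^2}\prod_{i=1}^d\omega_i .
$$

*Proof.* Put $\rho_i=3^{d-i+1}\omega_i$, and let $M_i$ be the largest size of a $\rho_i$-separated subset of $Z_{i-1}$. A set spanning $(i,\varepsilon)$ contains at least $(\varepsilon/\rho)^i$ points that are $\rho$-separated. Since $\rho_i-2\omega_i\ge\rho_{i+1}$, we have
$$
M_{i+1}\ge M_i(\theta\omega_i/\rho_{i+1})^i\quad(i<d),\qquad \mathrm{vol}(Z_d)\ge M_d(\theta\omega_d)^d .
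$$
Multiply these inequalities, using $M_1\ge1$ and $\omega_d^d\prod_{i<d}(\omega_i/\omega_{i+1})^i=\prod_i\omega_i$. ∎

### B.2 Counting Thin Peaks

This subsection is deterministic. Fix $s>2+d/u$, a finite $q\le u$, and $f$ with $\|f\|\le1$. Dyadic cubes are subcubes of the root $[0,1]^d$. For a large constant $C_0$ and a dyadic cube $I$ of side $\ell$, set
$$
a_I=C_0\ell^s\quad(u=\infty),\qquad a_I=C_0\big(\ell^s+\ell^{s-d/2}|f|_{H^s(5I)}\big)\quad(u=2),
$$
where $|\cdot|_{H^s}$ is the top-order Sobolev–Slobodeckij seminorm.

**Lemma B.6.** There are polynomials $T_I$ of degree at most $s$ such that
$$
|\partial^\alpha(f-T_I)|\le\tfrac18a_I\,(3\ell(I))^{-|\alpha|}\quad\text{on }3I,\qquad|\alpha|\le2. \tag{4}
$$
For each dyadic $\ell$, the $\ell^u$ norm of $(a_I)_{\ell(I)=\ell}$ is $O(\ell^{s-d/u})$.

*Proof.* For $u=\infty$, use Taylor's theorem. For $u=2$, on the unit cube we have $\inf_{\deg T<s}\|f-T\|_{H^s}\lesssim|f|_{H^s}$ (Dupont and Scott, 1980), and $H^s$ embeds in $C^2$. Rescaling gives (4). Bounded overlap gives $\sum_{\ell(I)=\ell}|f|^2_{H^s(5I)}\lesssim1$. ∎

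The next lemma says that, outside few subcubes, a superlevel set of $f$ extends in many directions.

**Lemma B.7.** There is a constant $C_1$ with the following property. Let $I$ be dyadic of side $\ell$, and let $b\ge2$ be a power of two. The dyadic subcubes $I'$ of side $\ell/b$ can be given labels $\kappa(I,I')\in\{0,\dots,d\}$ such that:

1. At most $O(b^k)$ subcubes have label at most $k$.
2. Suppose $1\le k\le\kappa(I,I')$, $x\in3I'$, $0\le\tau\le a_I$ and $f(x)\ge\tau$. Then for every $0<\omega\le\ell$, the set
$$
\{y:|y-x|\le\omega,\ f(y)\ge\tau-a_I\omega^2/\ell^2\}
$$
spans $(k,b^{-C_1}\omega)$.

*Proof.* Rescale $3I$ to $[0,1]^d$ and divide $f$ and $\tau$ by $a_I$. Then $f=T+\varphi$, where $T$ is a polynomial and all derivatives of $\varphi$ of order at most two are bounded by $1$. Put
$$
U=\{x\in[0,1]^d:T(x)\ge-1\},\qquad g=\min(T,2).
$$
Given parameters $\eta$ and $M$, call $x\in U$ **$k$-good** if, for all $\varepsilon\in(0,\eta]$ and $\xi\in[-1,1]^d$, the set
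$$
Y(x,\varepsilon,\xi)=\{y\in U:|y-x|\le M\varepsilon,\ g(y)+\xi\cdot(y-x)\ge g(x)-M\varepsilon^2\}
$$
spans $(k,\varepsilon)$. Let $E_k$ be the set of points of $U$ that are not $k$-good. It is tame, and its complexity does not depend on $\eta$ or $M$, which enter only as coefficients. We may therefore take $\eta=cb^{-d}$, with $c$ small enough for the application of Lemma B.4 below, and $M=d^2(d+1)\eta^{-2}$.

Suppose a $k$-dimensional coordinate projection $S$ of $E_k$ had volume at least $b^{-d}$. Take a tame right inverse $\psi:S\to E_k$, and apply Lemma B.4 to $(\psi,g\circ\psi)$. Let $v_0$ be the center of the resulting cube.

For any $\xi\in[-1,1]^d$, the function $g\circ\psi+\xi\cdot\psi$ has second partials bounded by $(d+1)\eta^{-2}$ on that cube. Its linear Taylor term at $v_0$ is nonnegative on one of the $2^k$ cubes of side $\varepsilon$ with vertex $v_0$. Thus $\psi$ maps this smaller cube into $Y(\psi(v_0),\varepsilon,\xi)$. So $\psi(v_0)$ is $k$-good, which contradicts $\psi(v_0)\in E_k$.

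By Lemma B.3, only $O(b^{k-1})$ of the cubes $3I'$ meet $E_k$. Let $\kappa(I,I')$ be the least $k<d$ for which $3I'$ meets $E_{k+1}$, or $d$ if there is none. Part 1 follows.

For part 2, the conditions $f(x)\ge\tau$ and $0\le\tau\le1$ give $x\in U$ and $g(x)+\varphi(x)\ge\tau$. By the choice of label, $x$ is $k$-good. For $y\in Y(x,\varepsilon,\nabla\varphi(x))$, Taylor's theorem gives
$$
f(y)\ge g(y)+\varphi(y)\ge\tau-2d^2M^2\varepsilon^2 .
$$
Choose $C_1$ so that $b^{-C_1}\le1/(dM)\le\eta$ for every $b\ge2$. Take $\varepsilon=b^{-C_1}\omega/(3\ell)$ and undo the rescaling. ∎

We also give the label $d$ to the pair $I=I'=[0,1]^d$, for which $b=1$. Part 2 holds for this pair when $C_0$ is large. Indeed, $f$ has bounded second derivatives on $\mathbb R^d$, and its linear Taylor term at $x$ is nonnegative on some orthant. We also take $C_0>\sup|f|$.

Fix $0<V\le e^{-2}$ and a level $t$ with $V^\gamma\le t\le\sup f$. Call $J$ **terminal** if it is maximal among the dyadic cubes with $a_J\le t$ and it meets $\{f\ge t\}$. Terminal cubes cover $\{f\ge t\}\cap[0,1]^d$, and the root is not terminal. Put $S_J=\{x\in3J:T_J(x)>t/4\}$. By (4),
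$$
3J\cap\{f\ge t/2\}\subset S_J\subset\{f>t/8\}. \tag{5}
$$
Call a terminal cube **thin** if $\mathrm{vol}(S_J)\le V$. Let $\Lambda=\log(1/V)$, and let $\lesssim_*$ hide a factor $C\Lambda^C$.

**Proposition B.8.** The number $N_t$ of thin cubes satisfies $t\,(N_tV)^{1/q}\lesssim_*V^\gamma$.

*Proof.* Put $\beta=s-2-d/u>0$, and fix an integer $K\ge2d^2C_1/\beta$.

*Step 1: types.* Let $J$ be thin and $1\le i\le d$. An **$i$-certificate** for $J$ is a pair $I\supset I'\supset J$ with $\kappa(I,I')\ge i$. Its value is $\ell(I)b^K$, where $b=\ell(I)/\ell(I')$. Let $\lambda_i$ be the least value of an $i$-certificate. The root pair has value $1$, so
$$
\lambda_0:=\ell(J)\le\lambda_1\le\dots\le\lambda_d\le\lambda_{d+1}:=1 .
$$
These numbers are powers of two, and we call them the **type** of $J$.

The parent $I$ of $J$ has $a_I>t$, so Lemma B.6 gives $\ell(J)^{s-d/u}\gtrsim t\ge V^\gamma$. There are thus $O(\Lambda)$ relevant scales and $O(\Lambda^{d+1})$ types. It suffices to prove the bound for the number $N\ge1$ of thin cubes of one type.

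*Step 2: descendants.* We claim that a dyadic cube of side $\ell\ge\lambda_0$ contains $\lesssim_*G(\ell)$ cubes of this type, where
$$
G(\ell)=\prod_{i=1}^d\max(1,\ell/\lambda_i).
$$
Call a dyadic cube **occupied** if it contains a cube of this type. It is enough to show that, for $\lambda_i\le\ell\le\lambda_{i+1}$, a cube of side $\ell$ contains $\lesssim_*(\ell/\lambda_i)^i$ occupied cubes of side $\lambda_i$. Multiplying over the successive ranges then gives $G(\ell)$.

The case $i=d$ is immediate. For $i<d$, write $\ell=2^{-e}\lambda_{i+1}$, and consider subdividing by $b=2^j$, where $\ell/b\ge\lambda_i$. If $jK<e$, every occupied subcube has label at most $i$. Otherwise there would be an $(i+1)$-certificate of value $\ell b^K<\lambda_{i+1}$. By Lemma B.7, there are $O(b^i)$ occupied subcubes. The same bound holds trivially for $j=1$.

We can therefore increase $e$ by any $j\le\max(1,\lfloor(e-1)/K\rfloor)$ while multiplying the count by at most $C2^{ji}$. Once $e\ge2K$, a full step multiplies $e$ by at least $1+1/(2K)$. We reach side $\lambda_i$ in $O(\log\Lambda)$ steps, so the constants accumulate to $\Lambda^{O(1)}$. This proves the claim. In particular,
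$$
\vartheta:=N/G(1)\lesssim_*1 .
$$

*Step 3: amplitudes.* Define
$$
\bar a(\ell)=\ell^{s-d/u}\big(G(\ell)/N\big)^{1/u},\qquad\mu(\ell)=\bar a(\ell)/\ell^2 .
$$
The function $\mu(\ell)/\ell^\beta$ is nondecreasing. We claim that some $J$ of our type satisfies
$$
a_I\lesssim_*\bar a(\ell(I))\quad\text{for all dyadic }I\supset J. \tag{6}
$$
For $u=\infty$, every $J$ does. For $u=2$, Step 2 and Lemma B.6 give
$$
\sum_J\sum_{I\supset J}\frac{a_I^2}{\bar a(\ell(I))^2}\lesssim_*\sum_{\ell\ge\lambda_0}\frac{G(\ell)\,\ell^{2s-d}}{\bar a(\ell)^2}\lesssim_*N,
$$
where $J$ ranges over the $N$ cubes of our type. Averaging proves the claim.

Fix such a $J$. Applying (6) to its parent, and using $\bar a(2\ell)\le2^s\bar a(\ell)$, gives
$$
t\lesssim_*\bar a(\lambda_0)\le\bar a(\lambda_1). \tag{7}
$$

*Step 4: volume.* For each $i$, take an $i$-certificate for $J$ of value $\lambda_i$, with outer cube $I_i$ and ratio $b_i$. Since $I_i$ strictly contains $J$, we have $a_{I_i}>t$. Put
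$$
\omega_i=\min\Big\{\frac{\lambda_0}d,\ \ell(I_i)\sqrt{\frac t{2d\,a_{I_i}}}\Big\}.
$$
By (7), $t\lesssim_*\lambda_0^2\,\mu(\ell(I_i))$. Together with (6), this gives
$$
\omega_i\gtrsim_*\sqrt{t/\mu(\ell(I_i))}\ge b_i^{K\beta/2}\sqrt{t/\mu(\lambda_i)}. \tag{8}
$$
Choose $x_0\in J$ with $f(x_0)\ge t$, and let
$$
Z_i=\{y:|y-x_0|\le i\lambda_0/d,\ f(y)\ge t-it/(2d)\}\subset3J .
$$
By part 2 of Lemma B.7, these sets satisfy the hypothesis of Lemma B.5 with lengths $\max_{j\ge i}\omega_j$ and $\theta=\prod_ib_i^{-C_1}$. Here we use that a $j$-certificate is also an $i$-certificate for $i\le j$.

By (5), $Z_d\subset S_J$. Lemma B.5, (8) and the choice of $K$ now give $V\gtrsim_*\prod_i\sqrt{t/\mu(\lambda_i)}$. Equivalently,
$$
t\lesssim_*V^{2/d}\prod_{i=1}^d\mu(\lambda_i)^{1/d}. \tag{9}
$$

*Step 5: combining the bounds.* For $0\le k<d$, put $z_k=\lambda_{d-k}/\lambda_{d-k+1}\le1$. Between these two scales, $G(\ell)$ is proportional to $\ell^{d-k}$ and $\bar a(\ell)$ is proportional to $\ell^{\sigma_k}$. Also $G(\lambda_1)=1$ and $\bar a(1)=\vartheta^{-1/u}$. Therefore
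$$
N=\vartheta\prod_kz_k^{-(d-k)},\qquad
\bar a(\lambda_1)=\vartheta^{-1/u}\prod_kz_k^{\sigma_k},\qquad
\prod_i\mu(\lambda_i)=\vartheta^{-d/u}\prod_kz_k^{(d-k)(\sigma_k-2)} .
$$
Since $s>d/u$, we have $\sigma_k\ge s(d-k)/d$.

Suppose first that $s\le d/q$. By (7),
$$
t\lesssim_*\vartheta^{s/d-1/u}N^{-s/d}\lesssim_*N^{-s/d}.
$$
Since $t\ge V^\gamma\ge V^{s/d}$, it follows that $t^qNV\lesssim_*t^{q-d/s}V\le V^{qs/d}\le V^{q\gamma}$.

Now suppose that $s>d/q$. Then $\sigma_k\ge(d-k)/q$, which is equivalent to $\gamma_k\ge1/q$. Since also $\gamma\le\gamma_d$, the number $\alpha=d(\gamma-1/q)/2$ lies in $[0,1]$. Multiply (7) raised to the power $1-\alpha$ by (9) raised to the power $\alpha$. This gives
$$
t\,(NV)^{1/q}\lesssim_*\vartheta^{1/q-1/u}\,V^\gamma\prod_kz_k^{e_k},
$$
where
$$
e_k=\sigma_k-\frac{\alpha D_k}d-\frac{d-k}q=\frac{D_k}2(\gamma_k-\gamma)\ge0 .
$$
As $q\le u$, $\vartheta\lesssim_*1$ and $z_k\le1$, the proposition follows. ∎

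### B.3 Proof of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* By homogeneity, take $\|f\|=1$. Let $V=C\log(n/\delta)/n$ with $C$ large. If $V>e^{-2}$, the claim follows from $\sup|f|\lesssim1$, so assume $V\le e^{-2}$.

Let $\tilde P_n$ be the periodic extension of $P_n$. Consider the sets $S=\{x\in\Omega:T(x)>0\}$, where $\Omega\subset[-1,2]^d$ is a cube and $\deg T\le s+d+2$. Split them along the unit cells and apply Propositions B.1 and B.2. With probability at least $1-\delta$, every such set satisfies
$$
\mathrm{vol}(S)>V\quad\Longrightarrow\quad\mathrm{vol}(S)\lesssim\tilde P_n(S). \tag{10}
$$
We work on this event.

*Case 1: $s>2+d/u$ and $q<\infty$.* At a fixed level $t$, the cubes $3J$ with $J$ terminal have bounded overlap. To see this, suppose $3J$ meets $3J'$ and $\ell(J')\le\ell(J)/10$. The parent $I$ of $J'$ then satisfies $5I\subset5J$, so $a_I\le a_J\le t$. This contradicts the maximality of $J'$. Overlapping cubes therefore have comparable sides, and only $O(1)$ contain any given point.

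Apply (10) to $S_J$ for the terminal cubes that are not thin. By (5) and bounded overlap,
$$
P(f\ge t)\lesssim\sum_J\mathrm{vol}(S_J)\lesssim P_n(f>t/8)+N_tV .
$$
Sum over the $O(\Lambda)$ levels $t=2^jV^\gamma\le\sup f$, $j\ge0$. Proposition B.8 gives
$$
Pf_+^q\le V^{q\gamma}+\sum_t(2t)^qP(f\ge t)\lesssim P_nf_+^q+\Lambda^CV^{q\gamma},
$$
which proves the claim.

*Case 2: $q=\infty$.* Here $u=\infty$ and $\gamma=\min(s,2)/d$. At a maximizer $x_0$ of $f$, we have $f(x)\ge f(x_0)-C|x-x_0|^{\min(s,2)}$, because the gradient vanishes when $s>1$. By (10), some node lies within distance $V^{1/d}$ of $x_0$. Thus $\sup f\le\max_if(X_i)+CV^\gamma$.

*Case 3: $s\le2+d/u$ and $q<\infty$.* Put $s'=2+d/q$ if $u=\infty$. If $u=2$, then $q=1$, and we put $s'=s_d$. By Appendix A, $2+d/u<s'\le d+2$, and the exponents at smoothness $s$ and $s'$ are $s/d$ and $s'/d$.

Write $\|\cdot\|'$ for the norm of order $s'$, and take a grid of mesh $h\asymp V^{1/d}$. For $u=\infty$, let $f_0$ be the convolution of $f$ with an even mollifier of width $h$. For $u=2$, let $f_0$ be its Fourier truncation at frequency $1/h$. In both cases,
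$$
\|f_0\|'\lesssim h^{s-s'},\qquad\|f-f_0\|_{L^u}\lesssim h^s .
$$
For each grid cube $I$, let $c_I=\sup_I|f-f_0|$. Then $\|c\|_{\ell^u}\lesssim h^{s-d/u}$. For $u=2$, this follows by summing the rescaled Sobolev embedding
$$
c_I^2\lesssim h^{-d}\big(\|f-f_0\|_{L^2(I)}^2+h^{2s}|f-f_0|_{H^s(I)}^2\big).
$$
Choose smooth bumps with $1_I\le\chi_I\le1_{3I}$, and set $g=f_0-\sum_Ic_I\chi_I$. Then $g\le f$ and $\|f-g\|_{L^q}\lesssim h^s$. By (3), $\|g\|'\lesssim h^{s-s'}$. Applying Case 1 to $g$ at smoothness $s'$ gives
$$
\|f_+\|_{L^q(P)}\lesssim\|g_+\|_{L^q(P_n)}+\Lambda^Ch^{s'}\|g\|'+h^s\lesssim\|f_+\|_{L^q(P_n)}+\Lambda^Ch^s .\qquad∎
$$

*Proof of Theorem 3.4.* Let $C$ be the constant of Theorem 3.3, and put $\epsilon=n^{-\gamma}\log^C(n/\delta)$. Since $W_R$ grows with $R$, it suffices to treat $R=\max(2,CB)$. The unit ball is convex and symmetric, and $W_R$ is convex and compact. By the minimax theorem,
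$$
\min_{w\in W_R}\mathrm{err}(w,Q)=\sup_{\|f\|\le1}\Big(Qf-\max_{w\in W_R}\sum_iw_if(X_i)\Big).
$$
Dualizing the constraint $\sum_iw_i=1$ gives
$$
\max_{w\in W_R}\sum_iw_if(X_i)=\inf_{\tau\in\mathbb R}\Phi(\tau),\qquad\Phi(\tau)=\tau+R\,\|(f-\tau)_+\|_{L^q(P_n)} .
$$
Let $A=\sup|f|\lesssim1$. If $\tau>3A$, then $\Phi(\tau)\ge Qf$. If $\tau<-3A$, then $\Phi(\tau)\ge|\tau|-2A\ge Qf$. Otherwise $\|f-\tau\|\lesssim1$, and Hölder's inequality with Theorem 3.3 yields
$$
Qf\le\tau+B\,\|(f-\tau)_+\|_{L^q(P)}\le\Phi(\tau)+O(B\epsilon).\qquad∎
$$

### B.4 Proof of Theorem 3.5 and Proposition 4.1

Both proofs use the following observation. If $f\not\equiv0$ and $f(X_i)\le0$ for all $i$, then
$$
\inf_{w\ge0}\mathrm{err}(w,Q)\ge Qf/\|f\|. \tag{11}
$$
Constants in this subsection may depend on $B$.

*Proof of Theorem 3.5.* Suppose first that $\gamma=\gamma_0$. Take $Q=P$ and a grid of mesh $L=1/\lceil(2n)^{1/d}\rceil$. At least half its cubes have no node in their interior. Put a nonnegative bump of height $L^s$ inside each of them. By (3), the sum $f$ has $\|f\|\lesssim1$, and $Pf\gtrsim L^s$. Now apply (11).

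Otherwise $\gamma=\gamma_k<\gamma_0$ for some $k\ge1$. By Appendix A, $s>2+d/u$, so $\sigma_k>2$. Write $x=(y,z)$ with $y\in\mathbb T^k$ and $z\in\mathbb T^{d-k}$. Measure these coordinates from a uniformly random origin, independent of the nodes.

Fix $0<\eta<1/8$ so small that every translate of the tube $\{|y|<2\eta\}$ has $P$-mass at most $(B-1)/(B+1)$. Choose $L\asymp n^{-2/D_k}$ and put $\rho=L^{\sigma_k/2}\le L$, in such a way that $1/(4L)$ is an integer and
$$
2L\le\eta,\qquad(2\rho)^k(4L)^{d-k}\le1/(2n).
$$
This is possible because $\rho^kL^{d-k}=L^{D_k/2}$. Let $z_j$ range over the grid of mesh $4L$ in $\mathbb T^{d-k}$, with a single index if $k=d$. Define
$$
A_j=\{\|y\|_2<\rho,\ |z-z_j|<2L\},\qquad A_j'=\{\|y\|_2\le\rho/2,\ |z-z_j|\le L\}.
$$

The target is
$$
Q=(1-m)\,P\big(\cdot\,\big|\,|y|\ge2\eta\big)+m\,\mathrm{Unif}\Big(\bigcup_jA_j'\Big),\qquad m=c\rho^{k/q}.
$$
The first part has density ratio at most $(B+1)/2$. The union has volume of order $\rho^k$, so the density ratio of the second part has $L^p(P)$ norm $O(m\rho^{-k/q})$. Hence $Q\in\mathcal Q$ for small $c$.

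Take smooth $[0,1]$-valued functions $\zeta$ and $\chi$. Let $\zeta$ equal $1$ on $\{|y|\le\eta\}$ and be supported in $\{|y|<2\eta\}$. Let $\chi$ equal $1$ on $[-1,1]^d$ and be supported in $(-2,2)^d$. Set
$$
f(y,z)=-\|y\|_2^2\,\zeta(y)+\rho^2\sum_{j:\ A_j\text{ has no node}}\chi\Big(\frac yL,\frac{z-z_j}L\Big).
$$
This function is positive only inside the sets $A_j$ that have no node. By (3), $\|f\|\lesssim1+\rho^2L^{-\sigma_k}\lesssim1$.

Outside the tube, $f$ vanishes. On $A_j'$, it is at least $3\rho^2/4$ if $A_j$ has no node, and at least $-\rho^2/4$ otherwise. Thus, if $F$ is the fraction of the sets $A_j$ without a node,
$$
Qf\ge m\rho^2(F-1/4).
$$
For any fixed nodes, a union bound over the nodes shows that $\mathbb EF\ge1/2$, where the expectation is over the origin. By (11), the error averaged over the origin and the nodes is at least a constant times
$$
m\rho^2\asymp L^{(2+k/q)\sigma_k/2}\asymp n^{-\gamma_k}.
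$$
The target depends on the origin but not on the nodes. By Fubini's theorem, some fixed origin gives the required target. ∎

*Proof of Proposition 4.1.* Let $h=n^{-1/d}$ and $y=x_1-h/2$, so that every node has $|y|\ge h/2$. Take $\eta$ and $\zeta$ as above with $k=1$, and put $\rho=\eta h$. The function $f=(\rho^2-y^2)\zeta(y)$ is nonpositive on the nodes and has $\|f\|\lesssim1$.

Define $Q$ as above, with mass $m=c\rho^{1/q}$ spread uniformly over the slab $\{|y|\le\rho/2\}$. Then $Q\in\mathcal Q$ and $Qf\ge3m\rho^2/4\gtrsim h^{2+1/q}$. The claim follows from (11). ∎
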